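# Universal Conditional Mutual Information under Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal CMI is Steinke and Zakynthinou's adaptively composable variant of conditional mutual information (CMI). It can be nearly maximal for an approximately differentially private algorithm, because the algorithm may decode an error-correcting code hidden in its input. A codeword, however, is already determined by a random part of its symbols. We ask how much a stable algorithm can reveal *beyond* what such a random part reveals.

We show that the answer is very little, under arbitrary correlations, provided the algorithm runs on an independent random part that is smaller. This has two consequences. First, subsampled private algorithms compose in any order with compression schemes, VC learners and arbitrary short outputs computed on the full dataset. Without subsampling this is known to be false. Second, universal CMI obeys an advanced composition theorem: for $k$ subsampled private steps, such as those of DP-SGD, it grows as $\sqrt k$ rather than $k$. We give matching lower bounds for both.

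## 1 Introduction

How much can a stable algorithm reveal about a dataset whose entries are correlated? The question matters even for independent data, because the entries become correlated once we condition on the result of an earlier analysis. For this reason, two methods that each prevent overfitting may overfit when used in sequence. We show that random subsampling removes this difficulty.

### 1.1 Background: Universal CMI and the Order of Composition

A *supersample* is an array $\tilde z\in\mathcal Z^{n\times2}$. A selector $S\in\{0,1\}^n$ picks one entry from each row, giving a dataset $\tilde z_S$. For a randomized algorithm $A$ on $\mathcal Z^n$, Steinke and Zakynthinou [SZ20] define
$$\mathsf{CMI}(A)=\sup_{\tilde z} I(A(\tilde z_S);S)\quad(S\text{ uniform}),\qquad \mathsf{uCMI}(A)=\sup_{\tilde z}\ \sup_{\text{law of }S} I(A(\tilde z_S);S).$$
On i.i.d. data, every $[0,1]$-valued loss has mean squared generalization error at most $(3\,\mathsf{CMI}(A)+2)/n$ [SZ20, Thm. 1.2].

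Unlike CMI, universal CMI is subadditive under adaptive composition. It is at most $\log|\mathcal W|$ for algorithms with range $\mathcal W$, and at most $\varepsilon n$ under $\varepsilon$-differential privacy (DP). It is $O(d\log n)$ for compression schemes of size $d$ and for suitable learners of classes of VC dimension $d$. But an $(\varepsilon,\delta)$-DP algorithm can have nearly maximal uCMI, by recovering $S$ when $S$ is a random codeword [SZ20, §6.1].

The failure affects generalization itself. Rogers, Roth, Smith and Thakkar [RRST16] showed that a short output followed by an $(\varepsilon,\delta)$-DP computation can reconstruct an i.i.d. dataset. Their composition guarantee therefore requires the approximately private computation to come first.

In both counterexamples, the private algorithm announces something that could have been read off a random subset of the coordinates. We ask whether this is the only way for the uCMI of a stable algorithm to be large.

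### 1.2 Our Contributions: Pinned CMI

A *$t$-sample* of a set contains each element independently with probability $t$. We give the observer a $t$-sample of the selector bits for free.

**Definition 1.1 (Pinned CMI).** For $t\in(0,1)$, let
$$\mathsf{pCMI}_t(A)=\sup_{\tilde z}\ \sup_{\text{law of }S}\ I\big(A(\tilde z_S);S\,\big|\,K,S_K\big),$$
where $K$ is a $t$-sample of $[n]$, independent of $S$ and of the randomness of $A$.

Pinned CMI composes adaptively and satisfies $(1-t)\,\mathsf{CMI}\le\mathsf{pCMI}_t\le\mathsf{uCMI}$ (Section 3). The work lies in showing that it is small.

Let $\mathcal Z_\perp=\mathcal Z\cup\{\perp\}$, where $\perp$ is a blank. Write $x|_J$ for $x$ with the entries outside $J$ blanked. For an algorithm $A$ on $\mathcal Z_\perp^n$, its *subsampled version* is $A^{(p)}(x)=A(x|_J)$, where $J$ is a fresh $p$-sample of $[n]$. Write $\mathsf h^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$ for squared Hellinger distance.

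**Definition 1.2.** An algorithm $A$ on $\mathcal Z_\perp^n$ is *$\gamma$-stable* if $\mathsf h^2(A(x),A(x'))\le\gamma$ whenever $x'$ is obtained from $x$ by blanking one entry.

We use the same neighbouring relation for the other stability notions. Then $(\varepsilon,\delta)$-DP with $\varepsilon\le1$ gives $\gamma=\varepsilon^2+2\delta$. Both $\rho$-concentrated DP and $\rho$-KL stability give $\gamma=\rho$, and $\delta$-TV stability gives $\gamma=2\delta$.

**Theorem 1.3.** *If $A$ is $\gamma$-stable and $0<p<t<1$, then*
$$\mathsf{pCMI}_t(A^{(p)})\le 2n\gamma\cdot\frac{p(1-p)\,t(1-t)}{t-p}.$$
*This holds even if the set $J$ is included in the output.*

So the bound $O(n\gamma)$, familiar for independent selector bits, holds for every law of $S$ once the observer sees a somewhat larger fraction than the algorithm does. The threshold $t=p$ is sharp (Theorem 6.1). Since $J$ may be public, the effect is different from privacy amplification.

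At a logarithmic cost, stability can be replaced by an arbitrary CMI bound.

**Theorem 1.4.** *Suppose $A$, as an algorithm on $\mathcal Z_\perp^n$, has $\mathsf{CMI}(A)\le c$, where $0<c\le n$. Then*
$$\mathsf{pCMI}_{7/8}(A^{(1/2)})\le c\,\big(3+\log(n/c)\big).$$

#### 1.2.1 Composition in Any Order

An *analysis* is a finite sequence of algorithms, called steps, run on one dataset. Each step uses fresh randomness and is chosen as a function of the earlier outputs. The analysis returns all the outputs. Bounds on the steps are required to hold for every history.

**Theorem 1.5.** *Let $p\in(0,1)$. Let $M$ be an analysis that interleaves, in any order,*

- *steps run on the full dataset, whose uCMIs sum to at most $b$, and*
- *steps $A_j^{(p)}$, where $A_j$ is $\gamma_j$-stable and $\sum_j\gamma_j\le\Gamma$.*

*Then*
$$\mathsf{CMI}(M)\le b+\left(\sqrt{\frac{pb}{1-p}}+\sqrt{2pn\Gamma}\right)^2,\tag{1}$$
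$$\mathsf{uCMI}(M)\le b+pn\left(\sqrt{\log2}+\sqrt{2\Gamma}\right)^2.\tag{2}$$
*If instead the steps of the second kind are $A_j^{(1/2)}$, with $A_j$ and $c_j$ as in Theorem 1.4 and $\sum_jc_j(3+\log(n/c_j))\le b'$, then $\mathsf{CMI}(M)\le8(b+b')$.*

At $p=1/2$, inequality (1) gives $\mathsf{CMI}(M)\le3b+2n\Gamma$. The analysis therefore generalizes whenever $b=o(n)$ and $\Gamma=o(1)$. These are the same conditions under which the known bounds make each part generalize separately.

Any constant $p<1$ will do, so it is enough to hide a fresh random 1% of the data from each private step. As $\Gamma\to0$, the bounds become $b/(1-p)$ and $b+pn\log2$, and neither constant can be improved.

#### 1.2.2 Advanced Composition for Universal CMI

For $k$ private steps on $p$-samples, privacy amplification and the results of [SZ20] give $\mathsf{uCMI}=O(pn\varepsilon k)$ when $\delta=0$. We obtain the square-root growth of advanced composition [DRV10], and we allow $\delta>0$.

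**Theorem 1.6.** *Let $M$ consist of $k$ steps $A_j^{(p)}$, where each $A_j$ is $(\varepsilon,\delta)$-DP and $\varepsilon\le1$. Then*
$$\mathsf{uCMI}(M)\le pn\,\big(2+6\varepsilon\sqrt k+8k\delta\big).$$
*For $k$ steps of DP-SGD* [ACG+16] *with sampling rate $p$ and noise multiplier $\sigma\ge1$, in any dimension,*
$$\mathsf{uCMI}\le pn\,\big(2+9\sqrt k/\sigma\big).$$

The term $pn\varepsilon\sqrt k$ is optimal up to a constant. For private steps that do not subsample, linear growth in $k$ can occur even when $\delta=0$ (Theorem 6.2).

### 1.3 Related Work, Limitations, & Further Work

**Adaptive Composition.** Max-information [DFH+15] lets pure DP and short outputs compose in any order, at a cost of $\varepsilon n$ per private step. De [De12] and Rogers et al. [RRST16] showed that this does not extend to approximate DP. Feldman and Steinke [FS18] avoid correlated inputs by composing a stability notion instead. More recently, Lampert, Cairney-Leeming and Zakerinia [LCZ26] bounded the max-information of DP-SGD on independent samples. Zhu, Sridhar and Devadas [ZSD26] compose mutual information by recalibrating the noise to the history. Our results need no knowledge of the prior and treat every step as a black box.

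**Subsampling.** The closest work is that of Blanc [Bla23]. His average leave-many-out KL stability asks for a simulator that imitates the algorithm from a random part of the dataset. Pinned CMI is a supersample counterpart of that notion, and the composition and CMI bounds of Section 3 parallel his.

Blanc proves that subsampling queries with a small range are stable in his sense. His notion bounds unconditional mutual information, so it cannot cover general compression schemes or approximate DP. Theorems 1.3 and 1.4 place no restriction on the range. Their proofs construct no simulator, and they depend on the supersample having reduced each datum to one bit.

**Techniques.** Revealing random coordinates is the pinning device of [Mon08, RT12]. Negrea et al. [NHD+19] condition on random subsets of the data in generalization bounds. Differentiating information in an erasure probability comes from the area theorem of coding theory [AKtB04]. We apply it to two erasure patterns while changing their correlation. Lemma 4.1 is in the spirit of the Jensen–Shannon metric [ES03].

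**Further Work.** Like other CMI bounds, ours do not give exponential tails. The logarithm in Theorem 1.4 is necessary (Section 6.3), but we do not know whether it is needed in the last statement of Theorem 1.5.

## 2 Preliminaries

Logarithms are natural. We use the chain rule, data processing, and the inequalities of Pinsker and Fano. If $X_1,\dots,X_n$ are independent, then for any $Y$ and any fixed $L\subseteq[n]$,
$$\sum_{i\notin L}I(Y;X_i)\le\sum_{i\notin L}I(Y;X_i\mid X_L)\le I(Y;X\mid X_L)\le I(Y;X).\tag{3}$$

We identify distributions with their densities under a common dominating measure. The function $\mathsf h^2$ is jointly convex and at most $2$. It is at most the KL divergence $\mathrm D$, at most the $\chi^2$ divergence, and at most twice the total variation distance.

Allowing blanks is no real restriction for stable algorithms. Suppose an algorithm on $\mathcal Z^m$ changes by at most $\gamma$ in $\mathsf h^2$ when one input is replaced. Give it the first $m$ non-blank entries of $x$, padded with a fixed point if necessary and then randomly shuffled. Blanking an entry replaces at most one element of this multiset, so the result is $\gamma$-stable by convexity. On a $p$-sample with $pn\ge2m$, padding occurs with probability at most $e^{-pn/8}$.

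The next lemma is a Hellinger form of the standard amplification of privacy by subsampling.

**Lemma 2.1.** *Let $r\in(0,1]$.*

1. *If $A$ is $(\varepsilon,\delta)$-DP with $\varepsilon\le1$, then $A^{(r)}$ is $(r^2\varepsilon^2+2r\delta)$-stable.*
2. *If $A(x)=\sum_{i:x_i\neq\perp}g(x_i)+\mathcal N(0,\sigma^2I)$ with $\|g\|_2\le1$ and $\sigma\ge1$, then $A^{(r)}$ is $2r^2/\sigma^2$-stable.*

*Proof.* Condition on the subsample outside the blanked coordinate. By convexity it suffices to bound $\mathsf h^2(R,Q)$, where $R=rP+(1-r)Q$ and $P,Q$ are the laws of $A$ on neighbouring inputs.

For the first part, let $\mu=\min(P,Q)$ and $v=(P-e^\varepsilon Q)_++(Q-e^\varepsilon P)_+$. Then $\int v\le2\delta$ and $|P-Q|=w+v$, where $0\le w\le(e^\varepsilon-1)\mu\le2\varepsilon\mu$. We also have
$$(\sqrt R+\sqrt Q)^2\ge4\min(R,Q)+|R-Q|\ge4\mu+rv.$$
By Cauchy–Schwarz, with the convention $0/0=0$,
$$(\sqrt R-\sqrt Q)^2\le\frac{(rw+rv)^2}{4\mu+rv}\le\frac{r^2w^2}{4\mu}+rv\le r^2\varepsilon^2\mu+rv.$$
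Integrating proves the claim. For the second part, $\mathsf h^2(R,Q)\le r^2\chi^2(P\|Q)\le r^2(e^{1/\sigma^2}-1)\le2r^2/\sigma^2$. ∎

## 3 Composition & Postprocessing

**Theorem 3.1.** *Let $t\in(0,1)$.*

1. $\mathsf{pCMI}_t(A)\le\mathsf{uCMI}(A)\le\mathsf{pCMI}_t(A)+tn\log2$.
2. $\mathsf{CMI}(A)\le\mathsf{pCMI}_t(A)/(1-t)$.
3. *If the values of $\mathsf{pCMI}_t$ for the steps of an analysis $M$ sum to at most $\beta$, then $\mathsf{pCMI}_t(M)\le\beta$. Postprocessing does not increase $\mathsf{pCMI}_t$.*

*Proof.* Fix $\tilde z$ and the law of $S$, and let $W=A(\tilde z_S)$. As $K$ is independent of $(S,W)$,
$$I(W;S)=I(W;S_K\mid K)+I(W;S\mid K,S_K).\tag{4}$$
The first term on the right lies in $[0,tn\log2]$, which proves part 1.

For part 2, let $S$ be uniform. For a fixed set $K$,
$$I(W;S_K)=\sum_{i\in K}\big(\log2-H(S_i\mid W,S_{K\cap[i-1]})\big)\le\sum_{i\in K}I(W;S_i\mid S_{[i-1]}).$$
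Averaging over $K$ gives Shearer's inequality $I(W;S_K\mid K)\le t\,I(W;S)$. Substitute this into (4).

For part 3, let $W_1,\dots,W_k$ be the outputs of the steps. Then
$$I(W_1,\dots,W_k;S\mid K,S_K)=\sum_jI(W_j;S\mid K,S_K,W_{<j}).$$
Given $W_{<j}=w$, the selector has some law, step $j$ is a fixed algorithm, and $K$ is still an independent $t$-sample. The $j$th term is therefore at most the expectation, over $w$, of the pinned CMI of step $j$. These expectations sum to at most $\beta$. The last claim is data processing. ∎

## 4 Methods for Bounding Pinned CMI

If the observer's set $K$ equalled the algorithm's set $J$, the output would tell the observer nothing new. We start from this coupling and gradually make $K$ independent of $J$. The observer loses coordinates inside $J$ and gains, at a higher rate, coordinates outside $J$. For a stable algorithm, a coordinate is about equally informative on either side, so the gains pay for the losses.

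### 4.1 Information About One Bit

The comparison of the two sides rests on a Lipschitz property that is uniform in the prior.

**Lemma 4.1.** *Let $X$ be a bit with $\Pr[X=x]=\pi_x$. Given $X=x$, let $Y\sim P_x$ and $Y'\sim Q_x$. Then*
$$\left(\sqrt{I(X;Y)}-\sqrt{I(X;Y')}\right)^2\le\sum_{x\in\{0,1\}}\omega_x\,\mathsf h^2(P_x,Q_x)$$
*for each of the two choices* (a) *$\omega_x=1$ and* (b) *$\omega_x=\pi_x(2+\log(1/\pi_x))$.*

*Proof.* We may assume $\pi_0,\pi_1>0$. For $a\in(0,\infty)^2$, put
$$m=\sum_x\pi_xa_x^2,\qquad q_x=\frac{\pi_xa_x^2}{m},\qquad \phi(a)=\sum_x\pi_xa_x^2\log\frac{a_x^2}m=m\,\mathrm D(q\|\pi).$$
Extend $\phi$ continuously to $[0,\infty)^2$. Then $I(X;Y)=\int\phi(\sqrt{P_0},\sqrt{P_1})$, and likewise for $Y'$.

Differentiating gives $\partial_x\phi=2\pi_xa_x\log(q_x/\pi_x)$, so $(\partial_x\phi)^2=4m\,\pi_xq_x\log^2(q_x/\pi_x)$. We claim that
$$\sum_x\frac{\pi_xq_x}{\omega_x}\log^2\frac{q_x}{\pi_x}\le\mathrm D(q\|\pi).\tag{5}$$

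Given (5), we have $\sum_x(\partial_x\phi)^2/\omega_x\le4\phi$. Hence $\sum_x(\partial_x\sqrt{\phi+\eta})^2/\omega_x\le1$ for every $\eta>0$. Integrate along a segment, apply Cauchy–Schwarz, and let $\eta\to0$. This gives
$$\left(\sqrt{\phi(a)}-\sqrt{\phi(a')}\right)^2\le\sum_x\omega_x(a_x-a'_x)^2,$$
which extends to $[0,\infty)^2$ by continuity. Take $a_x=\sqrt{P_x}$ and $a'_x=\sqrt{Q_x}$ and integrate. The lemma then follows from the triangle inequality in $L^2$.

It remains to prove (5). Write $y=\log(q_x/\pi_x)$.

In case (a), $|y|\le2|\sinh(y/2)|$ gives $\pi_xq_xy^2\le(q_x-\pi_x)^2$. The sum over $x$ is at most $2(q_1-\pi_1)^2\le\mathrm D(q\|\pi)$, by Pinsker's inequality.

In case (b), we use
$$y^2e^y\le(2+y_+)(ye^y-e^y+1).$$
For $y\ge0$ this rearranges to $\tanh(y/2)\le y/2$, and for $y\le0$ to $e^{-y}\ge1-y+y^2/2$. Since $y_+\le\log(1/\pi_x)$, the $x$th term of (5) is at most $q_x\log(q_x/\pi_x)-q_x+\pi_x$. These bounds sum to $\mathrm D(q\|\pi)$. ∎

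### 4.2 Decoupling the Two Samples

Fix $0<p<t<1$, an algorithm $A$ on $\mathcal Z_\perp^n$, a supersample $\tilde z$, and any law of $S$. For a set $J$, let $Y_J=A(\tilde z_S|_J)$.

For $u\in[0,1]$, draw $(J,K)$ independently of $S$, and independently across coordinates, with
$$\Pr[i\in J]=p,\qquad\Pr[i\in K\mid i\in J]=1-(1-t)u,\qquad\Pr[i\in K\mid i\notin J]=tu.$$
Write $\mathbb E_u$ for the resulting expectation. At $u=0$ we have $K=J$. At $u=1$, the set $K$ is a $t$-sample independent of $J$.

Let $\mathcal F_i=(J\setminus i,\ K\setminus i,\ S_{K\setminus i})$. Let $I_i^+$ and $I_i^-$ be the mutual informations of $S_i$ with $Y_{J\cup i}$ and with $Y_{J\setminus i}$, respectively, under the conditional law given $\mathcal F_i$. Both are functions of $\mathcal F_i$.

**Lemma 4.2.** *With the left side evaluated at $u=1$,*
$$I(J,Y_J;S\mid K,S_K)\le\frac{p(1-p)\,t(1-t)}{t-p}\int_0^1\sum_{i=1}^n\mathbb E_u\left[\Big(\sqrt{I_i^+}-\sqrt{I_i^-}\Big)^2\right]du.$$

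*Proof.* For fixed sets let $f(J,K)=I(Y_J;S_K)$, and let $F(u)=\mathbb E_uf(J,K)$. Since $Y_J$ depends on $S$ only through $S_J$, we have $f(J,J)=I(Y_J;S)$. The law of $J$ does not depend on $u$, and $(J,K)$ is independent of $S$. So, by the chain rule, the left side equals $F(0)-F(1)$.

Put $\alpha=p(1-t)$ and $\beta=(1-p)t$, so that $\beta-\alpha=t-p$. Coordinate $i$ lies in both sets, in $J$ only, in $K$ only, or in neither. The probabilities of these four events have derivatives $-\alpha,\ \alpha,\ \beta,\ -\beta$ in $u$. For any fixed $J'$ and $K$,
$$f(J',K\cup i)-f(J',K\setminus i)=I(Y_{J'};S_i\mid S_{K\setminus i}).$$
Use this with $J'=J\cup i$ and with $J'=J\setminus i$. The product rule gives
$$-F'(u)=\sum_{i=1}^n\mathbb E_u\big[\alpha I_i^+-\beta I_i^-\big].$$
Finally, for real $x$ and $y$,
$$\alpha x^2-\beta y^2=\frac{\alpha\beta(x-y)^2-(\alpha x-\beta y)^2}{\beta-\alpha}\le\frac{\alpha\beta}{\beta-\alpha}(x-y)^2.$$
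Apply this with $x=\sqrt{I_i^+}$ and $y=\sqrt{I_i^-}$, and integrate over $u$. ∎

### 4.3 Differential Privacy and Other Stable Algorithms

*Proof of Theorem 1.3.* Define the random variable
$$h_i=\mathsf h^2\big(A(\tilde z_S|_{J\cup i}),\,A(\tilde z_S|_{J\setminus i})\big),$$
where the distance is between the two output laws at the realized $S$ and $J$.

Condition on $\mathcal F_i$ and on $S_i=x$. The laws $P_x$ of $Y_{J\cup i}$ and $Q_x$ of $Y_{J\setminus i}$ are then mixtures over $S$ with the same weights. By convexity,
$$\mathsf h^2(P_x,Q_x)\le\mathbb E[h_i\mid\mathcal F_i,\ S_i=x].\tag{6}$$

If $A$ is $\gamma$-stable, then $h_i\le\gamma$, and Lemma 4.1(a) gives $\big(\sqrt{I_i^+}-\sqrt{I_i^-}\big)^2\le2\gamma$. (If $\mathcal F_i$ determines $S_i$, both informations vanish.) Lemma 4.2 completes the proof. ∎

### 4.4 Arbitrary Algorithms with Small CMI

An algorithm with small CMI need not be stable, but subsampling makes it stable on average.

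**Lemma 4.3.** *Suppose $\mathsf{CMI}(A)\le c$ on $\mathcal Z_\perp^n$, and let $B=A^{(2/3)}$. For every dataset $z$ and a $3/4$-sample $J$,*
$$\sum_i\mathbb E\,\mathsf h^2\big(B(z|_{J\cup i}),B(z|_{J\setminus i})\big)\le16c/3.$$

*Proof.* Identify sets with their indicator vectors. Let $R$ and $L$ be independent $1/2$-samples, and let $Y=A(z|_R)$. The supersample with rows $(\perp,z_i)$ shows that $I(Y;R)\le c$.

Set $J=R\cup([n]\setminus L)$. This is a $3/4$-sample, and given $J$, the set $R$ is a $2/3$-sample of $J$. So given $J$, the output $Y$ has law $B(z|_J)$.

Let $V_i=R_i$ if $i\in L$, and $V_i=*$ otherwise. Then $J_i$ is a function of $V_i$, and
$$I(Y;J_i\mid J_{-i})=I(Y,J_{-i};J_i)\le I(Y,V_{-i};V_i)=\tfrac12\,\mathbb E_L\,I(Y;R_i\mid R_{L\setminus i}).$$
Summing over $i$ and using (3),
$$\sum_iI(Y;J_i\mid J_{-i})\le\mathbb E_L\sum_{i\notin L}I(Y;R_i\mid R_L)\le c.$$

For any laws $P,Q$ and $N=\frac34P+\frac14Q$,
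$$\tfrac34\mathrm D(P\|N)+\tfrac14\mathrm D(Q\|N)\ge\tfrac34\mathsf h^2(P,N)+\tfrac14\mathsf h^2(Q,N)\ge\tfrac3{16}\mathsf h^2(P,Q),$$
where the last step is the triangle inequality and Cauchy–Schwarz. Take $P=B(z|_{J\cup i})$ and $Q=B(z|_{J\setminus i})$. The expectation of the left side is then $I(Y;J_i\mid J_{-i})$, and the lemma follows. ∎

*Proof of Theorem 1.4.* We have $A^{(1/2)}=B^{(3/4)}$. Apply Lemma 4.2 to $B$ with $p=3/4$ and $t=7/8$, so that its prefactor is $21/128$. Define $h_i$ as in Section 4.3, with $B$ in place of $A$. Since $J$ is independent of $S$, Lemma 4.3 gives $\sum_i\mathbb E_uh_i\le16c/3$ for every $u$.

Let $\ell_i=\log(1/\pi_{S_i})$, where $\pi$ is the law of $S_i$ given $\mathcal F_i$. As $S_i$ is a bit, $\mathbb E_ue^{\ell_i}\le2$. Put $\Lambda=\log(n/c)\ge0$. We use Lemma 4.1(b) and (6), followed by $h_i\le2$ and $y_+\le e^{y-1}$:
$$\begin{aligned}\mathbb E_u\Big[\Big(\sqrt{I_i^+}-\sqrt{I_i^-}\Big)^2\Big]&\le\mathbb E_u[(2+\ell_i)h_i]\\&\le(2+\Lambda)\,\mathbb E_uh_i+2\,\mathbb E_u(\ell_i-\Lambda)_+\\&\le(2+\Lambda)\,\mathbb E_uh_i+2c/n.\end{aligned}$$
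Hence
$$\mathsf{pCMI}_{7/8}(A^{(1/2)})\le\tfrac{21}{128}\big(\tfrac{16}3(2+\Lambda)+2\big)c\le(3+\Lambda)c.\qquad∎$$

## 5 Pinned CMI Implies Composition Bounds

*Proof of Theorem 1.5.* For every $t\in(p,1)$, Theorems 1.3 and 3.1 give
$$\mathsf{pCMI}_t(M)\le b+2n\Gamma\,\frac{p(1-p)t(1-t)}{t-p}.\tag{7}$$

Let $\lambda=\frac{t(1-p)}{p(1-t)}$, which ranges over $(1,\infty)$. Dividing (7) by $1-t$ and applying Theorem 3.1(2),
$$\mathsf{CMI}(M)\le b+\lambda\cdot\frac{pb}{1-p}+\frac\lambda{\lambda-1}\cdot2pn\Gamma.$$
For $x,y\ge0$ we have $\inf_{\lambda>1}\big(\lambda x+\frac\lambda{\lambda-1}y\big)=(\sqrt x+\sqrt y)^2$. This proves (1).

For (2), take $t=\lambda p$ instead, with $\lambda>1$. By (7) and Theorem 3.1(1),
$$\mathsf{uCMI}(M)\le b+\lambda\,pn\log2+\frac\lambda{\lambda-1}\cdot2pn\Gamma.$$
This also holds when $\lambda p\ge1$, because uCMI never exceeds $n\log2$. Optimize over $\lambda$ as before.

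The last statement follows from Theorems 1.4 and 3.1 with $t=7/8$. ∎

*Proof of Theorem 1.6.* We subsample in two stages, using one for amplification and the other for pinning. Let $q=p(1+2\varepsilon\sqrt k)$. If $q\ge1/2$, the claimed bound is at least $n$, so assume $q<1/2$.

Write $A_j^{(p)}=(A_j^{(p/q)})^{(q)}$. By Lemma 2.1, the inner algorithm is $\gamma$-stable with $\gamma=p^2\varepsilon^2/q^2+2p\delta/q$. Theorem 1.3 gives $\mathsf{pCMI}_{2q}(A_j^{(p)})\le4nq\gamma$. By Theorem 3.1,
$$\mathsf{uCMI}(M)\le2qn+\frac{4knp^2\varepsilon^2}q+8knp\delta\le pn\big(2+6\varepsilon\sqrt k+8k\delta\big).$$

A step of DP-SGD is a postprocessing of $A^{(p)}$ for an algorithm $A$ as in Lemma 2.1(2). The same calculation applies with $\varepsilon=\sqrt2/\sigma$ and $\delta=0$, and $6\sqrt2<9$. ∎

## 6 Lower Bounds

### 6.1 The Erasure Threshold

The first construction adapts the syndrome attack of [RRST16] to erasures. Its second step is the propose-test-release method of [DL09].

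**Theorem 6.1.** *Fix $p\in(0,1]$ and let $n\to\infty$. There is a two-step analysis $M$ with $\mathsf{CMI}(M)\ge(1-o(1))\,n\log2$ such that*

- *the first step has uCMI at most $(1-p+o(1))\,n\log2$, and*
- *the second step is $A^{(p)}$, where $A$ is $(n^{-1/3},e^{-\Omega(n^{1/3})})$-DP.*

Here $\Gamma=o(1)$, so the factor $1/(1-p)$ in (1) is optimal. Since uCMI is subadditive, some choice of the second step has uCMI at least $(p-o(1))\,n\log2$, which matches (2). By Theorem 3.1(1), that step has $\mathsf{pCMI}_t=\Omega(n)$ for every fixed $t<p$.

*Proof.* Let $\mathcal Z=\mathbb F_2$ and let every row of the supersample be $(0,1)$, so the dataset is the uniform string $S$. Set
$$d=\lceil n^{2/3}\rceil,\qquad\varepsilon=n^{-1/3},\qquad r=\lceil(1-p)n+2d+2d\log_2(n+1)\rceil.$$
The first step outputs a uniformly random $G\in\mathbb F_2^{r\times n}$ together with $v=GS$. Its uCMI is at most $r\log2$.

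For $x\in\mathcal Z_\perp^n$, call $s$ a *candidate* if $Gs=v$ and $s$ disagrees with at most $d$ non-blank entries of $x$. Let $g(x)$ be the candidate if there is exactly one, and "fail" otherwise. Let $\rho(x)$ be the Hamming distance from $x$ to the nearest $x'$ with $g(x')\ne g(x)$, or $n+1$ if there is none.

The algorithm $A$ outputs $g(x)$ if $\rho(x)+\mathrm{Lap}(1/\varepsilon)>d/2$, and "fail" otherwise. On neighbours with the same value of $g$, this is a postprocessing of the Laplace mechanism. On neighbours with different values, both have $\rho=1$. So $A$ is $(\varepsilon,e^{-\varepsilon(d/2-1)})$-DP.

Now let $x=S|_J$. With probability $1-o(1)$, it has at most $(1-p)n+d$ blanks. In that case, the number of strings that disagree with at most $2d$ of its non-blank entries is at most
$$2^{(1-p)n+d}(n+1)^{2d}\le2^{r-d}.$$
Each such string $s\ne S$ satisfies $Gs=v$ with probability $2^{-r}$. So with probability $1-o(1)$, none does.

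On this event, $S$ is the only candidate for every $x'$ within distance $d$ of $x$. Thus $g(x)=S$ and $\rho(x)>d$, and $A$ outputs $S$ with probability $1-o(1)$. Fano's inequality finishes the proof. ∎

### 6.2 Square-Root and Linear Growth

**Theorem 6.2.** *Let $\varepsilon\le1$.*

1. *If $pn\varepsilon\sqrt k\ge8$, there are $k$ steps $A^{(p)}$, with $A$ being $\varepsilon$-DP, whose composition has uCMI $\Omega(\min\{n,\,pn\varepsilon\sqrt k\})$.*
2. *If $\varepsilon n\ge64$ and $\varepsilon k\le1$, there are $k$ steps on the full dataset, each $\varepsilon$-DP, whose composition has uCMI $\Omega(n\varepsilon k)$.*

*Proof.* For part 1, let every row be $(-1,+1)$. Form $\lfloor n/g\rfloor$ blocks of $g=\lceil8/(p\varepsilon\sqrt k)\rceil\le n$ coordinates. Let $S$ be constant on each block, with independent uniform values across blocks. For each block, $A$ releases the sum of the non-blank entries plus independent $\mathrm{Lap}(1/\varepsilon)$ noise. This is $\varepsilon$-DP.

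The total of the $k$ answers for a block has mean $\pm kgp$ and variance at most $k(gp+2/\varepsilon^2)$. By Chebyshev's inequality, its sign is wrong with probability at most
$$\frac1{kgp}+\frac2{k\varepsilon^2g^2p^2}\le\frac18+\frac1{32}<\frac14.$$
By Fano's inequality and (3), the outputs carry $\Omega(n/g)$ information about $S$.

Part 2 uses a code, as in [De12, SZ20]. Let every row be $(0,1)$ and let $r=\lfloor\varepsilon n/16\rfloor\ge4$. A Hamming ball of radius $n/4$ has measure at most $e^{-n/8}$. So we can greedily choose $2^{kr}$ codewords at pairwise distance at least $n/4$. Label them by tuples $(m_1,\dots,m_k)$ of $r$-bit strings, and let $S$ be a uniform codeword.

Let $d_j(z,m)$ be the distance from $z$ to the nearest codeword with $m_j=m$. Step $j$ is the exponential mechanism [MT07], which outputs $m$ with probability proportional to $e^{-\varepsilon d_j(z,m)/2}$. It is $\varepsilon$-DP, and it misses the true $m_j$ with probability at most $2^re^{-\varepsilon n/8}\le1/2$. The $m_j$ are independent, so Fano's inequality and (3) give information at least $k(r/2-1)\log2$. ∎

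### 6.3 The Logarithm in Theorem 1.4

Let $A$ output the least $i$ with $x_i=1$, or "none" if there is no such $i$. This is a version of the threshold learner of [SZ20, §4.4]. On any supersample, its output is distributed as a function of a geometric variable with parameter $1/2$. Hence $\mathsf{CMI}(A)\le2\log2$.

Take rows $(0,1)$, let the $S_i$ be independent with $\Pr[S_i=1]=1/n$, and let $Y=A^{(1/2)}(S)$. The event $Y=i$ forces $S_i=1$, so $I(Y;S_i)\ge\Pr[Y=i]\log n$. By (3),
$$\mathsf{pCMI}_t(A^{(1/2)})\ge(1-t)\sum_iI(Y;S_i)\ge(1-t)(1-e^{-1/2})\log n.$$
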